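\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\numberwithin{equation}{section}

\title{Cascades of bridges and accumulation of singular arcs\\ in minimal time problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimal time problems for control-affine systems with one bounded input, and we show that an optimal trajectory can be a \emph{cascade}: an infinite sequence of singular arcs, each one non-saturated and satisfying the strict Legendre-Clebsch condition, joined by bridges in finite time. We give a condition on the Lie brackets of length at most five at one covector under which a cascade exists and is the unique time-optimal trajectory between its extremities. This condition holds for a non-empty open set of smooth systems in every dimension $n\geq 4$. For $n\geq 14$, it holds above almost every point for a generic system. In dimension three, we give an analytic system for which all optimal trajectories between two open sets contain cascades. The proofs rest on the global solution of a scale-invariant double-well problem and on a quadratic growth estimate which is uniform over all scales.
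\end{abstract}

\section{Introduction}
We are interested in joining two points in minimal time with the system
\begin{equation}\label{sys}
\dot q(t)=f(q(t))+u(t)\,g(q(t)),\qquad |u(t)|\leq 1,
\end{equation}
where $f,g$ are $C^\infty$ vector fields on $\R^n$. Optimal trajectories are usually sought as finite concatenations of bang and singular arcs. In the plane, this is justified for generic and for analytic systems \cite{BP,Sus87}. When several singular arcs occur, two of them may be connected by a \emph{bridge}, that is, by a bang arc at both ends of which the switching function has a double zero. Bridges appear in Magnetic Resonance Imaging (MRI), where they join two crossing branches of the singular locus \cite{BCRV}, and related configurations occur in chemical networks \cite{BR}. They are tied to the saturation of the singular control \cite{SJ}. Bayen and Cots \cite{BC} described the geometry of a planar synthesis at the foot of a bridge, gave equations that locate it, and proposed to pursue this study in dimension $n\geq3$.

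A first question in higher dimension is whether an optimal trajectory has finitely many singular arcs and bridges. Some hypothesis is needed, since any measurable control is time-optimal for some smooth system \cite{Sus86}; the natural classes are those of analytic and of generic systems. In Fuller's example \cite{Fuller}, and in the stable families of extremals of Kupka \cite{Kupka} and of Zelikin and Borisov \cite{ZB}, the arcs that accumulate are bang arcs. Moreover, the optimality of these stable extremals is listed as unknown in \cite{Agr,BS}. In the other direction, Boarotto and Sigalotti \cite{BS} proved that, for a generic system, an extremal control is smooth outside a countable set. They also showed that junctions can only accumulate where the singular control saturates or is undetermined \cite[Theorem 17]{BS}. These results leave open the accumulation of singular arcs.

We prove that this accumulation does occur along optimal trajectories, and that it cannot be removed by perturbing the system. The trajectories in question, which we call \emph{cascades}, have the form
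\[
\cdots\sigma_s\,\sigma_-\,\sigma_s\,\sigma_+\,\sigma_s\,\sigma_-\,\sigma_s\,\sigma_+\,\sigma_s .
\]
Each singular arc $\sigma_s$ is of order one and non-saturated, and each bang arc $\sigma_\pm$ is a bridge. In particular, there is no bang-bang switching. Our results are the following.
\begin{itemize}
\item The main one (Theorem \ref{thm-main}) gives a condition on the brackets of length at most five at a covector, under which a cascade starts from this covector and is the unique time-optimal trajectory between its extremities.
\item This condition is met by a non-empty open set of systems in every dimension $n\geq4$. For a generic system in dimension $n\geq14$, almost every point is the initial point of an optimal cascade (Theorem \ref{thm-generic}). For generic systems in both classes and every $N$, there is then a non-empty open set of boundary conditions for which all optimal trajectories have at least $N$ singular arcs (Corollary \ref{cor-N}).
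\item For an analytic system in $\R^3$, every optimal trajectory between two suitable open sets contains cascades (Theorem \ref{thm-3d}). By \cite{Sus87}, this cannot happen in the plane.
\end{itemize}
To our knowledge, optimal cascades were not known for analytic or for generic systems. The second item also shows that optimal trajectories with accumulating junctions survive perturbations, as expected in \cite[Problem I.A]{Agr}.

The mechanism is suggested by the MRI model. We take two crossing singular branches, and we add a cost that prevents the trajectory from staying long on either of them. The resulting model is a scale-invariant relative of M\"uller's double-well problem \cite{Muller}, with the control bound in the role of the surface energy. Its solution refines near one end, like the microstructures of \cite{KM}, and we analyze it through a sharp-interface limit in the spirit of \cite{MM}. The use of a rescaled return map to perturb a self-similar extremal comes from \cite{Kupka,ZB}.

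Section \ref{sec-def} contains the definitions and the bracket condition. In Section \ref{sec-model}, we solve the double-well problem, and in Section \ref{sec-growth} we prove a quadratic growth estimate for trajectories that resemble its solution at every scale. The main theorem is proved in Section \ref{sec-main}. Section \ref{sec-appl} is devoted to analytic and generic systems.

\section{Bridges and cascades}\label{sec-def}

\subsection{Pontryagin's Principle}
For a vector field $X$ and $z=(q,\lambda)\in\R^n\times\R^n$, set $H_X(z):=\lambda\cdot X(q)$. We use the convention $[X,Y]=DY\,X-DX\,Y$. By the Pontryagin Maximum Principle (PMP) \cite{Pontry}, a time-optimal trajectory is the projection of an \emph{extremal}, that is, of a solution of the Hamiltonian system of $H_f+uH_g$ with $\lambda\neq0$ and $u\phi=|\phi|$ a.e. Here $\phi(t):=H_g(z(t))$ is the switching function. It satisfies
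\[
\dot\phi=H_{[f,g]},\qquad \ddot\phi=H_{[f,[f,g]]}+u\,H_{[g,[f,g]]}.
\]
A \emph{singular arc} $\sigma_s$ is a maximal interval of positive length on which $\phi=0$. It is \emph{hyperbolic} if the strict Legendre-Clebsch condition $H_{[g,[f,g]]}>0$ holds and the singular control $u_s=-H_{[f,[f,g]]}/H_{[g,[f,g]]}$ lies in $(-1,1)$, extremities included. As in \cite{BCRV} and \cite[Section 5.2]{BC}, a \emph{bridge} $\sigma_\pm$ is an arc with $\pm\phi>0$ in its interior and $\phi=\dot\phi=0$ at both ends.

\begin{definition}
An extremal on $[0,T]$ is a \emph{cascade issued from} $z(0)$ if $(0,T]$ is the union of infinitely many consecutive arcs $\cdots\sigma_s\sigma_-\sigma_s\sigma_+\sigma_s$, accumulating only at $0$, where the singular arcs are hyperbolic and the bang arcs are bridges. A cascade \emph{ending at} $z(T)$ is defined by reversing time. We use the same words for the projected trajectories.
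\end{definition}

\begin{lemma}\label{lem-zero}
Suppose that, on an interval, one has $\phi\ddot\phi>0$ wherever $\phi\neq0$. Then $\phi$ vanishes identically between any two of its zeros in this interval.
\end{lemma}
\begin{proof}
The function $|\phi|$ cannot have a positive interior maximum.
\end{proof}

\subsection{The bracket condition}
Let $c_0:=1/(6\sqrt2)$ and
\[
m(\xi):=\tfrac23\,\xi-c_0\big((1+\xi)^{5/2}-(1-\xi)^{5/2}\big),\qquad \xi\in[-1,1].
\]
This function is odd, strictly concave on $[0,1]$, and $m(1)=0$. Hence it attains its maximum $\omega>0$ at a single point $\xi_*\in(0,1)$. We set
\[
\kappa:=\tfrac{15}{16}\,\omega,\qquad \rho:=\Big(\frac{1+\xi_*}{1-\xi_*}\Big)^{1/2}>1 .
\]
Since $\omega\leq m'(0)\xi_*$ and $m'(0)=\frac23-5c_0<\frac2{15}$, we have
\begin{equation}\label{kappa}
8\kappa<\xi_* .
\end{equation}
For $X,Y,Z\in\{f,g\}$, write $b_{XYZ}:=H_{[X,[Y,[Z,[f,g]]]]}$. The vector
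\[
b:=(b_{fff},\,b_{ggf},\,b_{fgg},\,b_{ffg},\,b_{gff},\,b_{ggg})
\]
corresponds to a basis of the brackets of length five in the free Lie algebra on two generators. For $M>0$, set
\[
b^M:=(0,\ 0,\ 0,\ -8\kappa M^3,\ -8\kappa M^3-2M^2,\ 24\kappa M^5).
\]
In the following condition, $M$ will be large and $\eta_0>0$ will be small.

\begin{assumption}\label{hyp}
The covector $z_0=(q_0,\lambda_0)$ satisfies:
\begin{itemize}
\item[\rm(i)] the vectors $f(q_0)$, $g(q_0)$, $[f,g](q_0)$ are linearly independent;
\item[\rm(ii)] $H_f(z_0)=1$, $H_g(z_0)=0$, and $H_X(z_0)=0$ for every bracket $X$ of $f,g$ of length $2$, $3$ or $4$;
\item[\rm(iii)] $|b(z_0)-b^M|<\eta_0$.
\end{itemize}
\end{assumption}
Conditions (i) and (iii) are open, and (ii) amounts to eight equations.

\section{Existence of a self-similar cascade}\label{sec-model}
Set $\eps:=1/M$ and
\[
U(t,y):=\kappa M(y^2-t^2)^2,\qquad L_0(t,y,x):=x^2+U(t,y).
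\]
A real function $x$ is \emph{admissible} if it is of class $C^1$ and $y:=\dot x$ is $M$-Lipschitz. We call \emph{minimizer} on $[0,T]$ an admissible function which minimizes
\[
J_T(x):=\int_0^TL_0(t,y,x)\,dt
\]
for given $x(T)$, $y(T)$, the initial values being free. Minimizers exist by Ascoli's Theorem. They remain minimizers under restriction to $[0,T']$, under $x\mapsto-x$, and under the \emph{dilations} $x\mapsto a^{-2}x(a\,\cdot)$, $a>0$. As the initial values are free, the PMP holds in normal form:
\begin{equation}\label{pmp}
\dot p=2x,\qquad \dot\phi=U_y(t,y)-p,\qquad \phi\,\dot y=M|\phi| .
\end{equation}
Under dilations, $p$ and $\phi$ have degrees $3$ and $4$.

\subsection{A self-similar extremal}
Consider an arc $\sigma_-$ with $y(1)=0$ and $x(1)=\xi/2$, where $\xi$ is close to $\xi_*$ and $M$ is large. With $s:=t-1$ and $A:=4\kappa M^2(M^2-1)-M/3$, we have $y=-Ms$ and
\[
\dot\phi=-As^3+8\kappa M^2s^2+(4\kappa M^2-\xi)s-p(1).
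\]
This arc is a bridge over $|s-s_0|\leq h$ if and only if $\phi=-\frac A4((s-s_0)^2-h^2)^2$. Comparing coefficients, we find exactly one bridge for each $\xi$, given by
\begin{equation}\label{bridge}
\begin{aligned}
s_0&=\frac{8\kappa M^2}{3A}=\tfrac23\eps^2+O(\eps^4),\\
h^2&=3s_0^2+\frac{4\kappa M^2-\xi}{A}=\eps^2+\Big(\frac73-\frac{\xi}{4\kappa}\Big)\eps^4+O(\eps^5),\\
p(1)&=As_0(h^2-s_0^2)=\tfrac83\kappa+O(\eps^2).
\end{aligned}
\end{equation}
The mean value of $U_{yy}=4\kappa M(3y^2-t^2)$ over this bridge equals
\[
4\kappa M\big[(3M^2-1)(s_0^2+h^2/3)-1-2s_0\big]=(8\kappa-\xi)\eps+O(\eps^2).
\]
By \eqref{kappa}, it follows that
\begin{equation}\label{kneg}
k:=\int_{\mathrm{bridge}}U_{yy}\,dt<0 .
\end{equation}

The bridge goes from $y=1+O(\eps)$ to $y=-1+O(\eps)$. We continue it on both sides by singular arcs. On them, $\eps p=4\kappa y(y^2-t^2)$, which gives $y=\pm t+O(\eps)$ as a smooth function of $(t,p,\eps)$. Thus $\dot y=\pm1+O(\eps)$ and $U_{yy}>0$, and these arcs are hyperbolic. We stop them at the first times $z^-<1<z^+$ at which $x$ vanishes. The extremal $\sigma_s\sigma_-\sigma_s$ so obtained, and its images by dilations and change of sign, are called \emph{teeth} of parameter $\xi$. Set
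\[
\pi^-(\xi):=p(z^-)/(z^-)^3,\qquad \pi^+(\xi):=-p(z^+)/(z^+)^3 .
\]
A tooth of parameter $\xi'$ can be followed by a tooth of opposite sign and parameter $\xi$ exactly when $\pi^+(\xi')=\pi^-(\xi)$.

\begin{lemma}\label{lem-tooth}
There are $\vartheta_0<1$ and an open interval $\Xi\ni\xi_*$ such that, for large $M$,
\[
\sup_\Xi|\partial_\xi\pi^+|<\vartheta_0\inf_\Xi|\partial_\xi\pi^-|,
\]
and $\pi^-(\xi_M)=\pi^+(\xi_M)$ for some $\xi_M\in\Xi$.
\end{lemma}
\begin{proof}
By \eqref{bridge}, the values of $(t,x,p)$ at both ends of the bridge are smooth in $(\xi,\eps)$ up to $\eps=0$, where they equal $(1,\xi/2,8\kappa/3)$. So $z^\pm$ and $\pi^\pm$ are smooth up to $\eps=0$ as well. For $\eps=0$, integrating $\dot x=\pm t$, $\dot p=2x$ gives $z^\pm=(1\pm\xi)^{1/2}$ and
\[
\pi^\pm+\frac23=\frac{\frac23\pm(\xi-\frac83\kappa)}{(1\pm\xi)^{3/2}},\qquad
\partial_\xi\pi^\pm=\frac{8\kappa-\xi}{2(1\pm\xi)^{5/2}} .
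\]
Let $a_\pm:=5c_0(1\pm\xi_*)^{3/2}$. The equation $m'(\xi_*)=0$ reads $a_++a_-=\frac43$, and $m(\xi_*)=\frac{16}{15}\kappa$ then gives $a_+-a_-=2(\xi_*-\frac83\kappa)$. Hence $\pi^\pm(\xi_*)=5c_0-\frac23$ for $\eps=0$. The two derivatives at $\xi_*$ are non-zero by \eqref{kappa}, and their ratio is $\rho^{-5}<1$. We conclude by continuity and the implicit function theorem.
\end{proof}

Concatenating teeth of parameter $\xi_M$, we obtain a solution $(x^*,y^*,p^*,\phi^*)$ of \eqref{pmp} on $[0,\infty)$ which vanishes at $t=0$ and consists of alternating bridges and hyperbolic singular arcs. We normalize it by $x^*(1)=0$ and $y^*(1)>0$, so that $y^*(1)=1+O(\eps)$. With $\Lambda:=(z^+/z^-)^2$, one has
\begin{equation}\label{self}
x^*(\Lambda t)=\Lambda^2x^*(t),
\end{equation}
and $-x^*$ is a dilate of $x^*$. The structure on $[1,\Lambda]$ is $\sigma_s\sigma_-\sigma_s\sigma_+\sigma_s$.

\subsection{Optimality of the self-similar extremal}
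We first solve the problem obtained as $M\to\infty$. A \emph{switching path} is a Lipschitz function $x$ on $[0,1]$ such that $\dot x=\chi t$, where $\chi(t)=\pm1$ has finitely many jumps in each interval $[a,1]$, $a>0$. Its cost is
\[
E(x):=\int_0^1x^2\,dt+\omega\sum_it_i^5,
\]
the sum being taken over the jump times. Let $x_\infty$ be the switching path with $x_\infty(1)=0$, with $\chi=1$ near $t=1$, and with jump times $\theta_i:=\rho^{1-i}(1+\xi_*)^{-1/2}$, $i\geq1$. Its positive zeros are the times $\rho^{-i}$, $i\geq 0$.

\begin{lemma}\label{lem-saw}
Among switching paths with $x(1)=0$, the cost $E$ is minimal exactly for $\pm x_\infty$.
\end{lemma}
\begin{proof}
On the forward invariant region $|x|\leq t^2/2$, define
\[
V(t,x,\chi):=tx^2-\tfrac23t^3\chi x+\tfrac2{15}t^5-c_0(t^2-2\chi x)^{5/2}.
\]
Between jumps, $\frac{d}{dt}V=x^2$. At a jump from $\chi$ to $-\chi$, the increment of $V$ is $t^5m(\xi)$, where $\xi:=2\chi x/t^2$. On the boundary of the region, $V=t^5/20$ for both signs of $\chi$. Let $E(x)<\infty$, and let $t_e$ be the first time at which $x$ is in the region. Then $\int_0^{t_e}x^2\geq t_e^5/20$, strictly if $t_e>0$. Therefore
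\[
E(x)\geq\tfrac2{15}-c_0+\sum_{t_i>t_e}t_i^5\big(\omega-m(\xi_i)\big)\geq\tfrac2{15}-c_0 .
\]
The last value is attained if and only if $t_e=0$ and all $\xi_i$ equal $\xi_*$. Going backward from $x(1)=0$, this determines the jump times to be $\theta_1,\theta_2,\dots$
\end{proof}

\begin{lemma}\label{lem-limit}
Let $M_j\to\infty$, and let $x_j$ be minimizers on $[0,1]$ for $M=M_j$, with $x_j(1)\to0$ and $y_j(1)\to1$. Then $x_j\to x_\infty$ uniformly. For large $j$, there are three bang arcs shrinking to $\theta_3$, $\theta_2$, $\theta_1$, separated by two singular arcs on which $|y_j|-t\to0$ uniformly. In particular, between two zeros tending to $\rho^{-2}$ and $\rho^{-1}$, the function $x_j$ is a tooth whose parameter tends to $\xi_*$.
\end{lemma}
\begin{proof}
It is enough to argue along subsequences.

\emph{Step 1: convergence of the cost.} Keep the jumps $\theta_1,\dots,\theta_N$ of $\chi$ in $x_\infty$, and replace the corresponding jumps of $y$ by ramps of slope $\pm M_j$. Add a last ramp to reach $y_j(1)$, and integrate backward from $x_j(1)$. The cost of the last ramp tends to $0$, and that of a ramp at $\theta$ tends to $\kappa\int_{-\theta}^{\theta}(\theta^2-s^2)^2ds=\omega\theta^5$. Letting $j\to\infty$ and then $N\to\infty$, we get $\limsup J_1(x_j)\leq E(x_\infty)$.

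So the measures $\nu_j:=U(t,y_j)\,dt$ converge weakly to some $\nu$, and $|y_j|\to t$ in $L^4$. Let $Z$ be the set of limit points in $(0,1]$ of zeros of the $y_j$. If $y_j(\tau_j)=0$ and $\tau_j\to\theta$, then $|y_j(\tau_j+s/M_j)|\leq|s|$. Hence the \emph{window} $|t-\tau_j|\leq\theta/M_j$ has $\nu_j$-mass at least $\omega\theta^5-o(1)$, or half of this if $\theta=1$. Thus $Z$ is finite in each $[a,1]$. Away from $Z$, the sign of $y_j$ is locally constant. It follows that $x_j$ converges uniformly to a switching path $x$ whose jumps lie in $Z$, and that
\[
E(x)\leq\int_0^1x^2\,dt+\nu([0,1])\leq E(x_\infty).
\]
By Lemma \ref{lem-saw}, these are equalities. So $Z=\{\theta_i\}$, the measure $\nu$ consists of the masses $\omega\theta_i^5$ at $\theta_i$, and $x=x_\infty$ because $y_j(1)>0$.

\emph{Step 2: shape of $y_j$.} Fix $a\in(\theta_4,\theta_3)$, and choose a window for each of $\theta_1,\theta_2,\theta_3$. The $\nu_j$-mass of the rest of $[a,1]$ tends to $0$. On this set $|y_j|-t\to0$ uniformly, since a fixed deviation would persist during a time of order $1/M_j$ and carry a fixed mass. Consequently, for each window, $Y_j(s):=y_j(\tau_j+s/M_j)$ converges locally uniformly to $Y(s):=\pm\max(-\theta,\min(s,\theta))$.

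\emph{Step 3: the switching function.} Call \emph{core} of a window its part $|s|\leq0.9\,\theta$. On $[a,1]$ and outside the cores, we have $3t/4\leq|y_j|\leq2t$ for large $j$. There, if $\phi\neq0$, the first term in
\[
\ddot\phi=U_{yy}\,\dot y_j+U_{ty}-2x_j
\]
has the sign of $\phi$ and is of order $M_j^2$, while the others are $O(M_j)$. So Lemma \ref{lem-zero} applies between two cores. Outside the windows, every interval of length $1/M_j$ contains a zero of $\phi$, since otherwise $y_j$ would vary by $1$ on it. Thus $\phi=0$ on a fixed interval, on which $p=U_y=o(M_j)$. As $\dot p$ is bounded, $p=o(M_j)$ uniformly.

The derivative of $s\mapsto\phi(\tau_j+s/M_j)$ therefore tends to $4\kappa Y(Y^2-\theta^2)$. This function vanishes somewhere in $[-\theta-1,-\theta]$, so it converges to $\pm\kappa(Y^2-\theta^2)^2$, and it has no zero on the core for large $j$. Each core thus lies in a bang arc of length $O(1/M_j)$, and $\phi=0$ between these arcs by Lemma \ref{lem-zero}. The middle arc is a bridge, and its parameter $2x_j(\tau_j)/\tau_j^2$ tends to $2x_\infty(\theta_2)/\theta_2^2=\xi_*$.
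\end{proof}

\begin{proposition}\label{prop-model}
There are $r_0,M_0>0$ such that, for $M\geq M_0$, every minimizer on $[0,T]$ with
\begin{equation}\label{good}
|x(T)|<r_0T^2,\qquad|y(T)-T|<r_0T
\end{equation}
coincides on $[0,T/\rho^2]$ with a dilate of $x^*$. Moreover, $x^*$ is a minimizer on every $[0,T]$, and it satisfies \eqref{good} for $T=1$.
\end{proposition}
\begin{proof}
We may take $T=1$. By Lemma \ref{lem-limit}, if $r_0$ is small and $M_0$ is large, such a minimizer is a tooth of parameter $\xi_1\in\Xi$ on an interval $[z_2,z_1]$ as close as we wish to $[\rho^{-2},\rho^{-1}]$. Also, $z_2$ is its only zero in a fixed neighborhood of $\rho^{-2}$.

At the end of the tooth, $y(z_1)=-z_1(1+O(\eps))$. After increasing $M_0$, we can therefore apply the same statement to $-x$ on $[0,z_1]$, and so on. We get consecutive teeth $[z_{i+1},z_i]$, with $z_i\to0$, whose parameters $\xi_i\in\Xi$ satisfy $\pi^-(\xi_i)=\pi^+(\xi_{i+1})$. By Lemma \ref{lem-tooth}, $|\xi_i-\xi_M|\leq\vartheta_0|\xi_{i+1}-\xi_M|$ for all $i$. The sequence being bounded, all $\xi_i$ equal $\xi_M$. This is the first claim.

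It shows that $x^*$ is a minimizer on some $[0,T]$, hence on all of them by \eqref{self}. The last claim holds for large $M_0$ since $y^*(1)=1+O(\eps)$.
\end{proof}

From now on, $M\geq M_0$ is fixed.

\section{Quadratic growth along cascades}\label{sec-growth}
A perturbed cascade resembles $x^*$ at each scale, but it need not stay in phase with $x^*$ from one scale to the next. We need an estimate that allows for this.

In this section, all admissible functions satisfy $x(0)=y(0)=0$, so that $|y|\leq Mt$. Let $\hat x$ be admissible, and let $\hat\phi$ be continuous with $\hat\phi\,\dot{\hat y}=M|\hat\phi|$. For another admissible $x$, we write $\delta:=x-\hat x$ and
\begin{align*}
\cE_I(\delta)&:=\int_I\big[\delta^2+U(t,\hat y+\dot\delta)-U(t,\hat y)-U_y(t,\hat y)\dot\delta-\hat\phi\,\ddot\delta\,\big]dt,\\
\|\delta\|_I^2&:=\int_I(\delta^2+t^2\dot\delta^2)\,dt .
\end{align*}
This norm is a weighted version of the one used in second order conditions for bang-singular extremals, see \cite{ABDL}. Note that $-\hat\phi\ddot\delta=|\hat\phi||\ddot\delta|$, and that the rest of the integrand of $\cE_I$ is $O(\delta^2+t^2\dot\delta^2)$. For $(\hat x,\hat\phi)=(x^*,\phi^*)$, equations \eqref{pmp} give
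\begin{equation}\label{excess}
J_T(x)-J_T(x^*)=\cE_{[0,T]}(\delta)+p^*(T)\delta(T)+\phi^*(T)\dot\delta(T).
\end{equation}

\subsection{Non-degeneracy of the self-similar cascade}
Let $\cV$ be the space of functions $\zeta\in H^1_{loc}(0,\infty)$ that are affine on each bridge of $x^*$, and let
\[
Q_I(\zeta):=\int_I\big(\zeta^2+\tfrac12U_{yy}(t,y^*)\dot\zeta^2\big)dt .
\]

\begin{lemma}\label{lem-Q}
There is $P\in\R$ such that $Q_{[1,\Lambda]}(\zeta)>P\big(\Lambda\zeta(\Lambda)^2-\zeta(1)^2\big)$ for every $\zeta\in\cV$ which is not identically zero on $[1,\Lambda]$.
\end{lemma}
\begin{proof}
Let $\cV_c\subset\cV$ consist of the functions with compact support in $(0,\infty)$, and write $Q:=Q_{(0,\infty)}$. If $\zeta\in\cV_c$ has a Lipschitz derivative, then $x^*+s\zeta$ is admissible for small $|s|$, because the singular arcs are not saturated. By Proposition \ref{prop-model} and density, $Q\geq0$ on $\cV_c$.

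A function $\zeta\in\cV$ is $Q$-orthogonal to $\cV_c$ if and only if, for some primitive $\varpi$ of $2\zeta$, the function $U_{yy}\dot\zeta-\varpi$ vanishes on the singular arcs and has zero mean on each bridge. If $\zeta\in\cV_c$ and $Q(\zeta)=0$, this holds, and $\zeta=\varpi=0$ near $t=0$. These equalities propagate along singular arcs, where $(\zeta,\varpi)$ solves a linear differential equation. They also propagate along a bridge of length $\ell$, because the slope $d$ of $\zeta$ satisfies $d\,(k-\ell^3/3)=0$, and $k<0$ by \eqref{kneg}. So $Q>0$ on $\cV_c\setminus\{0\}$.

Since $U_{yy}>0$ on the singular arcs, $Q_{[1,\Lambda]}$ is the sum of a coercive form and a weakly continuous one. It is thus coercive on the functions vanishing at $1$ and $\Lambda$. For given $\alpha=\zeta(1)$ and $\beta=\Lambda^{1/2}\zeta(\Lambda)$, it then has a unique minimizer, with value $A_1\alpha^2+2B\alpha\beta+A_2\beta^2$ for some constants $A_1,A_2,B$. By scaling, the same expression holds on $[\Lambda^i,\Lambda^{i+1}]$ in terms of $\alpha_i:=\Lambda^{i/2}\zeta(\Lambda^i)$ and $\alpha_{i+1}$. Let $\zeta_0\in\cV_c$ be made of these minimizers, with $\alpha_0=1$ and the other $\alpha_i$ equal to zero. Then $A_1+A_2=Q(\zeta_0)>0$.

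Now let $\zeta^*:=2x^*-ty^*\in\cV$ and $\varpi:=3p^*-2tx^*$. We have $\dot\varpi=2\zeta^*$, and Euler's identity for $U_y$ gives
\[
U_{yy}\dot\zeta^*-\varpi=\tfrac{d}{dt}(4\phi^*-t\dot\phi^*).
\]
So $\zeta^*$ is $Q$-orthogonal to $\cV_c$. For this function, $\alpha_i=-y^*(1)\Lambda^{5i/2}$, and orthogonality to $\zeta_0$ reads
\[
B(\Lambda^{5/2}+\Lambda^{-5/2})+A_1+A_2=0 .
\]
Hence $2|B|<A_1+A_2$, and $P:=(A_2-A_1)/2$ has the required property.
\end{proof}

\begin{lemma}\label{lem-strict}
Take $(\hat x,\hat\phi)=(x^*,\phi^*)$. If $x$ is admissible on $[0,\infty)$ and $0<\|\delta\|_{[0,\infty)}<\infty$, then $\cE_{[0,\infty)}(\delta)\in(0,+\infty]$.
\end{lemma}
\begin{proof}
The finiteness of the norm and the bound $|\ddot\delta|\leq2M$ imply that $\delta/t^2\to0$ and $\dot\delta/t\to0$ as $t\to\infty$. Let $\psi$ be a smooth cut-off decreasing from $1$ to $0$ inside one singular arc of $x^*$, and let $\psi_i:=\psi(\Lambda^{-i}\cdot)$. Fix $\vartheta\in(0,1)$. The second derivative of $x^*+\vartheta\psi_i\delta$ is
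\[
(1-\vartheta\psi_i)\ddot x^*+\vartheta\psi_i\ddot x+\vartheta(2\dot\psi_i\dot\delta+\ddot\psi_i\delta).
\]
The last term tends to $0$ uniformly as $i\to\infty$, and it is supported where $|\ddot x^*|$ is bounded away from $M$. So this function is admissible for large $i$, and $\cE_{[0,\infty)}(\vartheta\psi_i\delta)\geq0$ by \eqref{excess}. We let $i\to\infty$, recalling that $\phi^*=0$ where $\psi_i$ varies, and then $\vartheta\to1$. This gives $\cE_{[0,\infty)}(\delta)\geq0$ for every admissible $x$ with $\|\delta\|_{[0,\infty)}<\infty$.

Suppose that equality holds. By \eqref{excess} and the inequality just proved, $x$ minimizes each $J_T$ among the admissible functions with the same values at $0$ and $T$. For $T=\Lambda^i$ large, \eqref{good} holds. Minimizers with these terminal values start from the origin, so $x$ is one of them. By Proposition \ref{prop-model}, $x$ satisfies \eqref{self} for all $t$. So does $\delta$, which contradicts $0<\|\delta\|_{[0,\infty)}<\infty$.
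\end{proof}

\subsection{A uniform estimate}
\begin{definition}
The pair $(\hat x,\hat\phi)$ is \emph{$\eta$-self-similar} on $[0,T]$ if there are times $T=T_0>T_1>\cdots$ tending to $0$ such that each \emph{period} $[a,a']=[T_{i+1},T_i]$ satisfies $|a'/a-\Lambda|\leq\eta$ and
\[
|a^{-1}\hat y(at)-y^*(t)|+|a^{-4}\hat\phi(at)-\phi^*(t)|\leq\eta,\qquad t\in[1,a'/a].
\]
\end{definition}

\begin{proposition}\label{prop-growth}
There are $\eta,c_1,C_1>0$, depending only on $M$, such that for every $\eta$-self-similar pair on $[0,T]$ and every admissible $x$ with $x(0)=y(0)=0$,
\begin{equation}\label{growth}
\cE_{[0,T]}(\delta)+C_1\big(T\delta(T)^2+T^3\dot\delta(T)^2\big)\geq c_1\|\delta\|_{[0,T]}^2 .
\end{equation}
\end{proposition}
\begin{proof}
All terms are homogeneous of degree five under dilations.

\emph{Step 1: one period.} We claim that there is $r>0$ such that, if $\eta\leq r$ and $a^{-2}|\delta|+a^{-1}|\dot\delta|\leq r$ on a period $[a,a']$, then
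\begin{equation}\label{local}
\cE_{[a,a']}(\delta)\geq P\big(a'\delta(a')^2-a\delta(a)^2\big)+r\|\delta\|_{[a,a']}^2 .
\end{equation}
Otherwise, there are counterexamples $\delta_j$ with $r=1/j$ on periods $[1,a_j]$, and $a_j\to\Lambda$. Their norms $N_j$ are positive and tend to $0$. Let $\zeta_j:=\delta_j/N_j$, extended by a constant beyond $a_j$. Taylor's formula gives
\begin{equation}\label{taylor}
Q_{[1,a_j]}(\zeta_j)+\frac1{N_j}\int_1^{a_j}|\hat\phi_j||\ddot\zeta_j|\,dt\leq P\big(a_j\zeta_j(a_j)^2-\zeta_j(1)^2\big)+o(1).
\end{equation}
We may assume that $\zeta_j\to\zeta$ uniformly and weakly in $H^1$. The second term in \eqref{taylor} is bounded. Hence, on each compact interval interior to a bridge of $x^*$, the oscillation of $\dot\zeta_j$ tends to $0$. So $\zeta$ is affine on the bridges, and the convergence is strong on such intervals. We choose these intervals so large that $U_{yy}(t,y^*)$ has a positive lower bound on the rest of the period. By lower semicontinuity and Lemma \ref{lem-Q}, $\zeta=0$. Then \eqref{taylor} forces $\dot\zeta_j\to0$ in $L^2$ on the rest of the period too. This contradicts $\|\zeta_j\|_{[1,a_j]}=1$.

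\emph{Step 2: all periods.} Suppose that \eqref{growth} fails for each $j$ with $\eta=c_1=1/j$ and $C_1=j$. We omit the index $j$, which is large. If the smallness condition of Step 1 held on all periods, summing \eqref{local} would give \eqref{growth}. So there is a last period on which it fails, and we dilate so that this period ends at time $1$. For every $S=T_i\geq1$, we have
\begin{equation}\label{tail}
\cE_{[S,T]}(\delta)\geq P\big(T\delta(T)^2-S\delta(S)^2\big)+r\|\delta\|^2_{[S,T]} .
\end{equation}
The quantities $\cE_{[0,1]}(\delta)$, $\|\delta\|_{[0,1]}$ and $\delta(1)$ are bounded in terms of $M$. Taking $S=1$, we deduce from the failure of \eqref{growth} that
\[
(r-1/j)\|\delta\|^2_{[0,T]}+(j-|P|)\big(T\delta(T)^2+T^3\dot\delta(T)^2\big)\leq C .
\]
Thus $\|\delta\|_{[0,T]}$ is bounded and the terminal terms tend to $0$. Subtracting \eqref{tail} from the failed inequality now gives
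\begin{equation}\label{head}
\cE_{[0,S]}(\delta)\leq P\,S\delta(S)^2+o(1).
\end{equation}

As $j\to\infty$, $(\hat y,\hat\phi)$ converges to $(y^*,\phi^*)$ uniformly on bounded intervals. Along a subsequence, $\delta$ converges in $C^1$ on bounded intervals to some $\bar\delta$, and $\ddot\delta$ converges weakly. So the left side of \eqref{head} converges. The function $x^*+\bar\delta$ is admissible, $\bar\delta$ has finite norm, and $\bar\delta\not\equiv0$ on $[1/\Lambda,1]$.

If $T$ stays bounded, we take $S=T$ and extend $\bar\delta$ by zero beyond $\lim T$. This gives $\cE_{[0,\infty)}(\bar\delta)\leq0$. If $T\to\infty$, we get $\cE_{[0,S]}(\bar\delta)\leq P\,S\bar\delta(S)^2$ for all $S=\Lambda^i\geq1$. Since $S\bar\delta(S)^2\leq C\|\bar\delta\|^2_{[S,2S]}\to0$, we reach the same conclusion. This contradicts Lemma \ref{lem-strict}.
\end{proof}

\section{Optimal cascades in dimension $n\geq3$}\label{sec-main}

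\subsection{A normal form}
We give the weight $1$ to $q_1,q_2$, the weight $2$ to $q_3$, and the weight $3$ to the other coordinates. The symbol $O_k$ denotes a smooth function whose Taylor series at $0$ contains only monomials of weight at least $k$. Polynomials in $(t,y,x)$ are evaluated at $(q_1,q_2,q_3)$. We fix a norm on
\[
\mathcal P:=\mathrm{span}\{t^3y,\ t^2y^2,\ ty^3,\ y^4,\ xy^2,\ x^2\},
\]
and we denote by $C_M$ constants that depend only on $M$.

\begin{lemma}\label{lem-nf}
Under Assumption \ref{hyp}, there are coordinates centered at $q_0$ in which $\lambda_0=e_1$, $g=Me_2$, and
\begin{equation}\label{nf}
f_1=1-L_0-K+O_5,\qquad f_3=q_2+O_2,\qquad f_i=O_2\quad(i\neq1,3),
\end{equation}
where $K\in\mathcal P$ and $|K|\leq C_M\eta_0$. Conversely, a system of this form with $K=0$ satisfies Assumption \ref{hyp} at $(0,e_1)$, with $b=b^M$.
\end{lemma}
\begin{proof}
Choose a submanifold of codimension two through $q_0$, transverse to $\mathrm{span}\{f,g\}$, whose tangent space at $q_0$ lies in $\ker\lambda_0$ and contains $[g,f]$. Take coordinates $(q_3,\dots,q_n)$ on it with $M\partial_3=[g,f]$ at $q_0$. Extend them by following $f$ during the time $q_1$, and then $g$ during the time $q_2/M$. Then $\lambda_0=e_1$, $g=Me_2$ and $f=e_1+q_2(e_3+O_1)$.

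The terms of weight at most $4$ in $f_1-1$ are multiples of $q_2$. Those which involve other variables than $q_1,q_2$ are $q_2q_3$, $q_2q_i$ ($i\geq4$), $q_1q_2q_3$ and $q_2^2q_3$. Viewing $f$ as a derivation, we have
\begin{align*}
f(q_3^2/2)&=q_2q_3(1+O_1), & f(q_3q_i)&=q_2q_i+q_2q_3O_1+O_5,\\
f(q_1q_3^2/2)&=q_1q_2q_3+q_3^2/2+O_5, & f(q_1^5/5)&=q_1^4+O_5 .
\end{align*}
We add to the coordinate $q_1$ a linear combination of the polynomials differentiated here. They are $O_4$ and independent of $q_2$, so this preserves $\lambda_0$, $g$ and the classes $O_k$. A suitable combination gives
\[
f_1=1-K_2-K_3-L_0-K+O_5,
\]
where $K\in\mathcal P$, and $K_d(t,y)$ is homogeneous of degree $d$ and divisible by $y$.

Suppose that $f_1=1-N+O_{d+1}$, with $N(t,y,x)$ homogeneous of weight $d\geq2$. Each of $f,g$ lowers weights by at most one. Modulo higher weights, they act on polynomials in $(t,y,x)$ as $D:=\partial_t+y\partial_x$ and $M\partial_y$. Hence $\lambda_0$ annihilates the brackets of length $2,\dots,d$. On those of length $d+1$, it takes the same values as the covector $ds$ does at the origin for the fields $D-N\partial_s$ and $M\partial_y$ on $\R^4$. For these fields,
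\begin{equation}\label{brackets}
[g,[f,g]]=M^2N_{yy}\,\partial_s,\qquad[f,[f,g]]=M(DN_y-N_x)\,\partial_s,
\end{equation}
and longer brackets are obtained by applying $D$ and $M\partial_y$ to the coefficients.

A polynomial killed by $D$ and $\partial_y$ is constant. So, if all the values of length $d+1$ vanish, then $N_{yy}=0$ and $DN_y=N_x$. When $N$ is $K_2$, $K_3$ or an element of $\mathcal P$, the first equation leaves only the terms $t^{d-1}y$ and $x^2$, and the second one gives $N=0$. Thus (ii) yields $K_2=0$, and then $K_3=0$. Moreover, the linear map $N\mapsto b$ is injective on $\mathcal P$. By \eqref{brackets}, it sends $L_0$ to $b^M$. This proves the bound on $K$ and the converse.
\end{proof}

For a trajectory issued from $q_0=0$, define $y$, $x$ and $w\in\R^n$ by
\[
\dot y=Mu,\quad\dot x=y,\quad y(0)=x(0)=0,\qquad q=te_1+ye_2+xe_3+w .
\]
Then $w(0)=0$ and $\dot w=F(t,y,x,w):=f(q)-e_1-ye_3$. We give the weights $1,1,2$ to $t,y,x$, and the weight $3$ to all components of $w$. By \eqref{nf},
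\begin{equation}\label{FL}
F=O_2,\qquad L:=-F_1=L_0(t,y,x)+K(t,y,x)+O_5 .
\end{equation}
Set $\cL:=L-\mu\cdot F$ with $\mu\in\R^n$, and consider the equations
\begin{equation}\label{lift}
\dot x=y,\quad\dot w=F,\quad\dot p=\cL_x,\quad\dot\mu=\cL_w,\quad\dot\phi=\cL_y-p,\quad\phi\,\dot y=M|\phi|,
\end{equation}
with $|\dot y|\leq M$. A solution vanishing at $t=0$ defines an extremal of \eqref{sys} issued from $z_0$. Indeed, with $\lambda:=e_1+\mu$ we have $\cL=-\lambda\cdot F$, so that $\lambda$ solves the adjoint equation. Comparing derivatives, we then get $p=\lambda_3$ and $\phi=\lambda_2=H_g/M$. Note also that $H_{[g,[f,g]]}=M^2\cL_{yy}$.

\subsection{Persistence of the cascade}
\begin{proposition}\label{prop-exist}
Let $\eta>0$. If $|K|$ is small enough in terms of $\eta$, $M$ and $n$, then \eqref{lift} has a solution vanishing at $t=0$ which defines a cascade, and for which $(x,\phi)$ is $\eta$-self-similar.
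\end{proposition}
\begin{proof}
Divide $(t,y,x,p,\phi)$ by $(a,a,a^2,a^3,a^4)$, and $w,\mu$ by $a^{5/2}$. Equations \eqref{lift} keep their form, with the data
\[
(F^a,L^a):=(a^{-3/2}F,\ a^{-4}L)(at,ay,a^2x,a^{5/2}w).
\]
By \eqref{FL}, $(F^a,L^a)\to(0,L_0+K)$ as $a\to0$, with all derivatives on compact sets. For the model data $(0,L_0)$, the variables $w,\mu$ are constant and \eqref{lift} reduces to \eqref{pmp}.

Consider data close to the model, and $Z=(p,w,\mu)$ close to $Z^*:=(p^*(1),0,0)$. We claim that there is a solution $\sigma_s\sigma_-\sigma_s\sigma_+\sigma_s$, close to $x^*$, which starts at $t=1$ from $x=\phi=0$ and $Z$, and which depends continuously on $Z$ and on the data. On a singular arc, $y$ is given by $\cL_y=p$, since $U_{yy}>0$, and the arc remains hyperbolic. The extremities $t_0<t_1$ of a bridge must solve $\phi(t_1)=\dot\phi(t_1)=0$. As in \cite[Proposition 4.1]{BC}, the Jacobian of these equations is triangular, because $\dot\phi(t_1)=0$. Let us compute its diagonal for the model. One entry is $\ddot\phi(t_1^-)$, which is non-zero by the explicit form of $\phi$. Next, the derivatives of $(y,x,p)$ with respect to $t_0$ along the bridge are
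\[
\big(d,\ d(t-t_0),\ d(t-t_0)^2\big),\qquad d:=\dot y(t_0^-)-\dot y(t_0^+)\neq0 .
\]
So the other entry is $\partial\phi(t_1)/\partial t_0=d\,(k-(t_1-t_0)^3/3)$, which is non-zero by \eqref{kneg}. The implicit function theorem applies. The perturbed $\phi$ keeps its sign inside each bridge, since its two double zeros are non-degenerate. This proves the claim.

We stop this solution at the zero $a'$ of $x$ close to $\Lambda$, and we define the return map
\[
R(Z):=\big(a'^{-3}p(a'),\ a'^{-5/2}w(a'),\ a'^{-5/2}\mu(a')\big).
\]
For the model, the first component is the second iterate of $\pi^+\circ(\pi^-)^{-1}$ applied to $p$, a contraction by Lemma \ref{lem-tooth}. The other components are multiplied by $a'^{-5/2}<1$. So $R$ maps every small closed box $\mathcal B$ centered at $Z^*$ into its interior. We fix $\mathcal B$ small. If $|K|$ and then $a_0$ are small, the return map of $(F^a,L^a)$ sends $\mathcal B$ into itself for all $a\leq a_0$, and the corresponding periods satisfy the inequalities defining $\eta$-self-similarity.

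Start now at a time $a<a_0$ from the rescaled value $Z^*$, and add periods until the time exceeds $a_0$. Number the periods from the last one, and let $a\to0$. By a diagonal extraction, their extremities and their rescaled values of $Z$ converge. The limit is a solution on some $(0,T_0]$ with infinitely many periods. Its rescaled variables are bounded, so it tends to $0$ as $t\to0$.
\end{proof}

\subsection{Proof of optimality}
\begin{theorem}\label{thm-main}
Let $n\geq3$ and $M\geq M_0$. There is $\eta_0>0$ with the following property. If a smooth system \eqref{sys} satisfies Assumption \ref{hyp} at $z_0$, then there are $T>0$ and a cascade $(\hat q,\lambda)$ on $[0,T]$, issued from $z_0$, such that $\hat q$ is the only trajectory joining $q_0$ to $\hat q(T)$ in time at most $T$. There is also a cascade ending at $z_0$ which is the unique time-optimal trajectory between its extremities.
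\end{theorem}
\begin{proof}
Let $\eta,c_1,C_1$ be given by Proposition \ref{prop-growth}. For $\eta_0$ small, Lemma \ref{lem-nf} and Proposition \ref{prop-exist} provide an $\eta$-self-similar cascade, whose variables $x,y,w,q$ we mark with a hat. Let $T$ be the end of one of its periods. It will be taken small; in particular, all trajectories issued from $q_0$ stay in the chart up to time $T$. Constants $C$ may depend on the system, but not on $T$.

Let $q$ be any trajectory issued from $q_0$, and set $\delta:=x-\hat x$, $v:=w-\hat w$ and $\|\delta\|:=\|\delta\|_{[0,T]}$. By \eqref{FL} and Gronwall's Lemma, $w$, $\hat w$ and $\mu$ are $O(t^3)$. On the segment between the two trajectories, we thus have $F_y=O(t)$, and Gronwall's Lemma also gives
\begin{equation}\label{v}
\sup_{[0,T]}|v|\leq C\int_0^T(|\delta|+t|\dot\delta|)\,dt\leq C\sqrt T\,\|\delta\| .
\end{equation}
Write $X:=(y,x,w)$. Differentiating $\lambda\cdot(q-\hat q)$, we obtain
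\begin{multline*}
-\lambda(T)\cdot(q(T)-\hat q(T))\\
=\int_0^T\big[\cL(X)-\cL(\hat X)-\cL_X(\hat X)(X-\hat X)-\phi\,\ddot\delta\,\big]dt,
\end{multline*}
where $\cL$ is taken at $(t,\mu(t))$. If $\cL$ is replaced by $L_0$, the right side becomes $\cE_{[0,T]}(\delta)$. The difference is $\cL-L_0=K+O_5-\mu\cdot F$. On the segment, its Hessian in $X$, applied to $(\dot\delta,\delta,v)$, is bounded by
\[
(C_M|K|+Ct)(\delta^2+t^2\dot\delta^2)+C|v|\big(|\delta|+t|\dot\delta|+|v|\big).
\]
We choose $\eta_0$ such that $C_M|K|\leq c_1/2$. Then \eqref{growth} and \eqref{v} imply
\begin{equation}\label{final}
-\lambda(T)\cdot(q(T)-\hat q(T))\geq\big(\tfrac{c_1}2-CT\big)\|\delta\|^2-C_1\big(T\delta(T)^2+T^3\dot\delta(T)^2\big).
\end{equation}

Suppose now that a trajectory reaches $\hat q(T)$ at a time $T-\Delta$, with $\Delta\geq0$, and extend it by $u=0$ up to time $T$. For small $T$, both $f(q)$ and $\lambda(T)$ are close to $e_1$. Hence $|q(T)-\hat q(T)|\leq2\Delta$, and the left side of \eqref{final} is at most $-\Delta/2$. Since $q-\hat q=\dot\delta e_2+\delta e_3+v$, we also have
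\[
|\delta(T)|+|\dot\delta(T)|\leq C\big(\Delta+\sqrt T\|\delta\|\big).
\]
So \eqref{final} gives
\[
\big(\tfrac12-CT\Delta\big)\Delta+\big(\tfrac{c_1}2-CT\big)\|\delta\|^2\leq0 .
\]
As $\Delta\leq T$, this implies for small $T$ that $\Delta=0$ and $\delta=0$. Thus $q=\hat q$.

Finally, the pair $(-f,-g)$ satisfies Assumption \ref{hyp} at $(q_0,-\lambda_0)$, with the same vector $b$. Reversing time in its cascade proves the last assertion.
\end{proof}

\section{Occurrence of the cascade phenomenon}\label{sec-appl}
We call \emph{optimal cascade} a cascade which is the unique time-optimal trajectory between its extremities.

\subsection{An analytic system in dimension three}
Consider the system with rational coefficients on $\R^3$
\begin{equation}\label{3d}
\dot q=\frac{(1,\ Mu,\ q_2)}{1+q_3^2+\kappa M(q_2^2-q_1^2)^2},\qquad|u|\leq1 .
\end{equation}
Let $\Omega_+:=\{q_1>0,\ |q_2-q_1|<r_0q_1,\ |q_3|<r_0q_1^2\}$, and let $\Omega_-$ be its image by $q\mapsto(-q_1,-q_2,q_3)$.

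\begin{theorem}\label{thm-3d}
Let $M\geq M_0$. Any point of $\Omega_-$ is joined to any point of $\Omega_+$ by a time-optimal trajectory of \eqref{3d}. Every such trajectory passes through the origin, which it reaches and leaves by cascades.
\end{theorem}
\begin{proof}
Take $t:=q_1$ as independent variable, with $y:=q_2$ and $x:=q_3$. Trajectories become admissible functions, and their duration is $\int(1+L_0)\,dt$. This change of time preserves singular arcs, hyperbolicity and bridges. Split the integral at $t=0$, and replace $x(t)$ by $x(-t)$ in the first part. Each part is bounded from below by the value of a problem with free data at $t=0$ and terminal data satisfying \eqref{good}. By Proposition \ref{prop-model}, all minimizers of these two problems coincide near $t=0$ with dilates of $x^*$. In particular, they match at $x=y=0$. So the lower bound is attained, and the optimal trajectories are exactly the concatenations of two such minimizers.
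\end{proof}

\subsection{Stability and genericity}
\begin{theorem}\label{thm-generic}
{\rm(i)} For every $n\geq4$, there is a polynomial pair of vector fields on $\R^n$ such that every smooth pair sufficiently $C^4$-close to it on the unit ball has an optimal cascade.

{\rm(ii)} Let $n\geq14$. For every pair $(f,g)$ in a residual set for the Whitney $C^\infty$ topology, there is an open set of full measure in $\R^n$, each point of which is the initial point of an optimal cascade and the terminal point of another one.
\end{theorem}
\begin{proof}
(i) Take $g=Me_2$ and
\[
f=(1-L_0-q_4q_2^3)\,e_1+q_2e_3+q_2^2e_4 .
\]
By Lemma \ref{lem-nf}, Assumption \ref{hyp} holds at $z_0=(0,e_1)$. We check that the eight equations of Assumption \ref{hyp} (ii) are independent there. Let $D_f$ be the derivation along the Hamiltonian flow of $H_f$; the derivation associated with $H_g$ is $M\partial_2$. Set
\[
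G:=\partial_2H_f=\lambda_3+2\lambda_4q_2-\lambda_1\big(4\kappa Mq_2(q_2^2-q_1^2)+3q_4q_2^2\big).
\]
Then $D_fG=\lambda_1(2q_3+8\kappa Mq_1q_2)+O(|q|^4)$. Up to constant factors, the eight functions and their differentials at $z_0$ are
\[
\begin{array}{llll}
H_f-1: & d\lambda_1, & D_fG: & 2\,dq_3,\\
H_g: & M\,d\lambda_2, & \partial_2D_fG: & 8\kappa M\,dq_1,\\
G: & d\lambda_3, & D_f^2G: & (2+8\kappa M)\,dq_2,\\
\partial_2G: & 2\,d\lambda_4,\qquad & \partial_2^2G: & -24\kappa M\,dq_2-6\,dq_4 .
\end{array}
\]
These differentials are independent. A $C^4$-small perturbation of $(f,g)$ is a $C^1$-small perturbation of the eight functions, which therefore still have a common zero close to $z_0$. The two open conditions of Assumption \ref{hyp} persist at this zero, and Theorem \ref{thm-main} applies.

(ii) The brackets of length at most five in the free Lie algebra on two generators span a space of dimension $2+1+2+3+6=14$. Fix a basis of it made of brackets. At a point $q_0$ where the corresponding $14$ vector fields are independent, we can prescribe the values of $\lambda_0$ on them, so that Assumption \ref{hyp} holds. The $4$-jets of pairs for which they are dependent form an algebraic set. For $n\geq14$ this set is proper, as shown by the generators of the free nilpotent group of step five. It is thus a finite union of submanifolds of positive codimension. By Thom's Transversality Theorem, for a residual set of pairs, its preimage by the jet map is a closed set of measure zero.
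\end{proof}

Theorem \ref{thm-generic} concerns particular pairs of extremities, but a cascade also affects all nearby problems. A singular trajectory has \emph{corank one} if the image of the differential of the fixed-time end-point mapping is a hyperplane. Equivalently, its adjoint vector with $\phi\equiv0$ is unique up to a factor. For an open and dense set of pairs $(f,g)$ in the Whitney topology, every non-constant singular trajectory has corank one, see \cite{BK} and \cite[Theorem 2.6]{CJT}. So the next result applies to generic systems in both parts of Theorem \ref{thm-generic}.

\begin{corollary}\label{cor-N}
In Theorem \ref{thm-main}, take $T$ small and suppose that the singular arcs of $\hat q$ have corank one. For every $N$, there is a neighborhood of $(q_0,\hat q(T))$ in $\R^n\times\R^n$ such that each pair in it is joined by a time-optimal trajectory, and every such trajectory has at least $N$ hyperbolic singular arcs.
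\end{corollary}
\begin{proof}
Small variations of the control supported in one singular arc are admissible. To first order, they move the end-point in all directions of $\ker\lambda(T)$. Changing the final time moves it transversally, because $\lambda(T)\cdot\dot{\hat q}(T)>0$. By the implicit function theorem, pairs tending to $(q_0,\hat q(T))$ are joined in time $T+o(1)$. As $T$ is small, trajectories of this duration stay in a compact set, and optimal ones exist by Filippov's Theorem.

Take any sequence of such optimal trajectories. By compactness and the uniqueness of $\hat q$, they converge uniformly to $\hat q$, and their controls converge weakly. Along a subsequence, their normalized adjoint vectors converge to an adjoint vector of $\hat q$ satisfying the PMP. By the corank assumption, the limit is a multiple of $\lambda$, and the factor is positive because of the bridges.

Fix $N$ singular arcs of $\hat q$. On each of them, $\pm H_{[f\pm g,[f,g]]}>0$, so Lemma \ref{lem-zero} applies to the approximating extremals. Their switching functions have zeros in the first and in the last third of the arc, since otherwise the limit control would be $\pm1$ there. So they vanish on the middle third. They do not vanish on any fixed compact set interior to a bridge of $\hat q$. This gives $N$ distinct singular arcs, each contained in a small neighborhood of a singular arc of $\hat q$, and hence hyperbolic.
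\end{proof}

\section{Conclusion}
Neither analyticity in dimension three, nor genericity in dimension $n\geq4$, makes the number of singular arcs of a time-optimal trajectory finite, even when each of these arcs is non-saturated and satisfies the strict Legendre-Clebsch condition. In the situation of Corollary \ref{cor-N}, no finite list of bang-singular structures, and so no finite family of shooting functions built on such structures, covers almost all boundary conditions near the extremities of a cascade.

Some questions remain. The constant $M_0$ comes from a compactness argument and is not explicit, and we do not claim that the dimension $14$ is the smallest possible. Assumption \ref{hyp} imposes eight equations on a covector, so our method says nothing about generic systems in dimension three. It would also be interesting to know whether cascades occur in the MRI problems with two spins of \cite{BCRV}.

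\end{document}
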